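# Tight gate complexity of random doped Clifford circuits at constant fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Clifford circuit on $n$ qubits doped with $t\le n$ $T$ gates can be rebuilt from $O(n^2+t^3)$ elementary gates [arXiv:2212.11338]. We determine how far such compression can go. For every $t$, an exact implementation with $O(n(n+t)/\log n)$ Clifford+$T$ gates exists. Our main result is a matching lower bound that is both typical and robust. Let the Clifford layers be independent and uniformly random, and let $t\le 2^{(1-\gamma)n}$ for a fixed $\gamma>0$. With high probability, a unitary circuit that prepares the output state with any fixed positive fidelity needs $\Omega(n(n+t)/\log n)$ Clifford+$T$ gates, even with polynomially many ancillas. If it has $O(n)$ ancillas and $t\ge Cn$ for a large constant $C$, it needs $\Omega(t)$ $T$ gates. For $Cn\le t\le 2^{n/4}$, even a single Heisenberg-evolved Pauli operator takes $\Omega(nt)$ bits to approximate. In that range, an ancilla-free Yoshida–Kitaev decoder that reads a fixed number of output qubits, and beats guessing by a constant, needs as many gates and $T$ gates as the scrambler, up to constant factors. The proof rests on a copy of the permutation group $S_3$ created by two anticommuting $T$ rotations.

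## I. Introduction

The number of elementary gates needed to reproduce a quantum evolution is a basic measure of its complexity. It sets the cost of compiling the evolution and of undoing it. According to Brown and Susskind [2], it also keeps growing linearly long after entanglement and scrambling have saturated.

Clifford circuits doped with $t$ non-Clifford gates allow this growth to be followed one non-Clifford gate at a time. Leone, Oliviero, Lloyd and Hamma [1] showed that, for $t\le n$, these circuits are much simpler than they look. Their non-Clifford part fits on $t$ qubits, and their gate complexity is $O(n^2+t^3)$ rather than $O(tn^2)$. Given enough output qubits, the information they scramble can even be recovered by a Clifford decoder. How much further can one compress? Does it help to accept a poor approximation, or to keep only what a decoder needs?

In this paper we find the limit for circuits with uniformly random Clifford layers. For $t\le2^{(1-\gamma)n}$, the Clifford+$T$ gate complexity is $\Theta(n(n+t)/\log n)$ with high probability. This law is unchanged if one allows polynomially many ancillas, asks only for the output state, and accepts a fidelity of one percent. For $Cn\le t\le2^{n/4}$, it also holds for ancilla-free decoding unitaries in the protocol of Ref. [1] with a fixed number of output qubits.

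Section II summarizes the results, and Sec. III places them in the literature. Section IV defines the model and states the main theorems. Section V proves the upper bound and develops the growth argument. The appendices complete the proofs.

## II. Overview of the problem and results

We study the circuits

$$U_t=K_t\,T\,K_{t-1}\,T\cdots K_1\,T\,K_0, \tag{1}$$

where the $K_j$ are $n$-qubit Clifford operators and $T=\mathrm{diag}(1,e^{i\pi/4})$ acts on the first qubit. Moving the Cliffords to one end leaves one Clifford and $t$ rotations about Pauli axes. Hence $O(n(n+t))$ bits describe $U_t$ exactly. An elementary gate carries about $\log n$ bits in its address, and Theorem 3 uses this capacity fully, reaching $O(n(n+t)/\log n)$ gates.

The difficulty is to show that a constant fraction of these bits survives approximation. For $t\gg n$ the axes obey many linear relations, and different sequences of rotations could give nearly the same state. Theorem 1 shows that this is rare. For $t\le 2^{n-2}$, describing a random output state with fixed fidelity takes

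$$\Omega\!\left(n^2+t\log(2^n/t)\right) \tag{2}$$

bits. Thus each $T$ gate contributes $\Omega(n)$ bits as long as $t\le2^{(1-\gamma)n}$. Counting circuits gives the bounds on gates and on $T$ gates (Corollary 1). Theorem 2 is the analogue for a Heisenberg operator, and it gives the bound on decoders (Corollary 2).

The proof has three ingredients. First, two consecutive $T$ rotations with anticommuting axes move one Pauli operator to an angle of $120^\circ$ from another. The two operators then generate $S_3$. Controlling them by parities of the other qubits produces a random walk whose phases are sums of parities modulo three.

Second, such a sum is very unlikely to correlate with any fixed function. We prove this by a rank estimate over $\mathbb F_3$, repeated independently on many slices of the Boolean cube.

Third, a Nash-type inequality transfers the resulting decay from this structured walk to the circuit (1).

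## III. Review of previous results

The usual route to lower bounds on approximate complexity passes through unitary designs and frame potentials [3,4]. For circuits of $L$ local random gates, linear growth was first proved for exact complexity [5]. Chen et al. [6] obtained the constant-error bound $\Omega(L/n^4)$ for $L=O(2^{n/2})$. Baer and Haah [7] reached $\Omega(L/(n\log L))$ from optimal spectral gaps. Li [8] obtained $\Omega(L/\log L)$ by studying the response of the circuit to variations of single gates. Specially designed incompressible ensembles of continuous gates are also known [9].

These statements do not cover the ensemble (1), whose gates are discrete. In it, each step contains one non-Clifford gate, while a tight bound must extract $\Omega(n)$ bits from that step.

Doped Clifford circuits form relative-error $k$-designs at $t=\tilde\Theta(nk)$ for $k=O(\sqrt n)$ [10,11]. The standard counting argument extracts $O(nk)$ bits from such a design. More generally, a bound on the second eigenvalue of the moment operators can certify only $O(1)$ bits per $T$ gate, because the fourth moment relaxes as $(3/4)^t$ [12]. For large $t$, this route gives at best $\Omega(t/\log n)$ gates and $\Omega(t/n)$ $T$ gates. Our bounds are larger by a factor of $n$.

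Lower bounds on the $T$-count also follow from stabilizer nullity and stabilizer entropy [13,14], but these quantities never exceed $O(n)$. Denominators of matrix entries give larger bounds for exact synthesis [15], and they are not stable under approximation. Counting gives robust bounds for worst-case states [16], without locating the complexity of a given random ensemble. To our knowledge, neither bound in Corollary 1(a,b) was known at constant fidelity for $t\gg n$.

The closest method is that of Haferkamp [17]. He analyzed a walk on diagonal unitaries driven by random parities, and obtained square-root growth at constant error. He also noted that transferring such bounds from a subgroup is obstructed because powers are not operator monotone. The idea of an auxiliary parity walk comes from that work. We avoid the obstruction with the classical passage from return probabilities to Nash inequalities [18].

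Two further tools are borrowed. The rank estimate in Appendix C is the translation argument behind uncertainty principles for finite groups [19]. The elementary upper bound groups repeated patterns, as in the synthesis of linear reversible circuits [20].

## IV. The complexity of a random doped Clifford circuit

### A. The ensemble and its approximations

A *random $t$-doped circuit* is the unitary (1) with independent, uniformly random Cliffords $K_j$. Its output state is $|\psi_t\rangle=U_t|0\rangle^{\otimes n}$. We ignore global phases, take logarithms in base two, and write $\tau(O)=2^{-n}\operatorname{tr}O$.

A *Clifford+$T$ circuit* is a unitary circuit over $\{H,S,\mathrm{CNOT},T\}$ with all-to-all connectivity. A circuit on $w\ge n$ qubits *prepares $\psi$ with fidelity $f$* if, on input $|0\rangle^{\otimes w}$, its first $n$ qubits end in a state $\rho$ with $\langle\psi|\rho|\psi\rangle\ge f$. The ancillas need not be restored.

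### B. Recovery of scrambled information

We recall the Yoshida–Kitaev protocol [21] in the form used in Ref. [1]. A scrambler $U$ maps qubits $AB$ to qubits $CD$. The message $A$ forms EPR pairs with a reference $R$, and $B$ forms EPR pairs with the receiver's system $B'$. The receiver prepares EPR pairs on $A'R'$ and applies $V^*$ to $A'B'$, for an $n$-qubit unitary $V$ called the decoder. He then projects $D$ and the matching output $D'$ onto EPR pairs.

Let $p_V$ be the probability of this projection, and let $\mathcal F_V$ be the resulting EPR fidelity of $RR'$. With $d_X=2^{|X|}$ and $P(U)=U^\dagger PU$, one has [1,21]

$$
\begin{aligned}
d_A^2\,p_V\mathcal F_V&=\mathbb E_{P_D}\,\tau\big(P_D(U)P_D(V)\big),\\
p_V&=\mathbb E_{P_A,P_D}\,\tau\big(P_D(U)P_AP_D(V)P_A\big).
\end{aligned}\tag{3}
$$

The averages run over all Pauli strings on $A$ and $D$, including the identity. Guessing gives fidelity $d_A^{-2}$. For a random doped circuit, the choice $V=U_t$ gives $d_A^2p_V\mathcal F_V=1$ and $\mathbb E\,p_V\le d_A^{-2}+d_D^{-2}$. Its mean fidelity is therefore at least $1/(1+d_A^2/d_D^2)$.

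### C. Main result

> **Main claim:** For $t\le2^{(1-\gamma)n}$, a typical $t$-doped state has no description, at any fixed positive fidelity, that is shorter by more than a constant factor than its list of Pauli axes together with one Clifford tableau.

To state this precisely, put $\bar t=\min(t,2^{n-2})$ and

$$\mathcal S(n,t)=n^2+\bar t\,\log(2^n/\bar t),\qquad \mathcal S(n,0)=n^2 .$$

**Theorem 1 (Incompressibility).** *For every $f\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $t\ge0$. Fix any list of at most $2^{c\mathcal S(n,t)}$ density matrices on $n$ qubits. For a random $t$-doped circuit,*

$$\Pr\big[\langle\psi_t|\rho|\psi_t\rangle\ge f\ \text{ for some }\rho\text{ in the list}\big]\le2^{-cn}.$$

**Corollary 1 (Gate complexity).** *Fix $f\in(0,1]$, $\gamma>0$ and $\kappa\ge1$, and let $t\le2^{(1-\gamma)n}$. With probability $1-2^{-\Omega(n)}$, the minimum cost of preparing $\psi_t$ with fidelity $f$ is as follows.*

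*(a) Clifford+$T$ circuits on at most $n^\kappa$ qubits need $\Theta(n(n+t)/\log n)$ gates.*

*(b) If $t\ge Cn$, Clifford+$T$ circuits on at most $\kappa n$ qubits need $\Theta(t)$ $T$ gates, however many Clifford gates they use.*

*(c) Circuits of arbitrary two-qubit unitaries, with any number of ancillas, need $\Omega(n(n+t)/\log(n+t))$ gates. This is tight when $t$ is polynomial in $n$.*

*The constant $C$ and the implied constants depend only on $f,\gamma,\kappa$.*

*Remark T1.* A circuit whose channel is within $\varepsilon<1$ of $U_t$, in half the diamond norm, prepares $\psi_t$ with fidelity $1-\varepsilon$. The upper bounds implement $U_t$ exactly. Corollary 1 therefore holds for the unitary as well.

*Remark T2.* The bound $O(n^2+t^3)$ leaves room for a rise from $n^2$ to $n^3$ gates as $t$ approaches $n$. No such rise occurs: the complexity is $\Theta(n^2/\log n)$ for all $t=O(n)$. After that it grows linearly, with slope $\Theta(n/\log n)$, throughout the range of Corollary 1.

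*Remark T3.* For $t\ge2^{n-2}$, Theorem 1 gives $\Omega(2^n)$ bits. This is optimal for fixed $f<1$, because a net of size $2^{O(2^n)}$ covers all states.

A decoder need not reproduce the output state. By Eq. (3), it only has to imitate the action of $U_t$ on Pauli operators in $D$. The next theorem shows that one such operator already carries a constant fraction of the information.

**Theorem 2 (Heisenberg operators).** *For every $\delta\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $n$ and $50n\le t\le2^{n/4}$. Fix a nonidentity Pauli string $P$ and a list of at most $2^{cnt}$ unitaries on $n$ qubits. For a random $t$-doped circuit,*

$$\Pr\big[\,|\tau(M^\dagger U_t^\dagger PU_t)|\ge\delta\ \text{ for some }M\text{ in the list}\big]\le2^{-n/4}.$$

**Corollary 2 (Decoders).** *For every $\delta\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $n$, all $n/c\le t\le2^{n/4}$, and any fixed choice of $A$ and $D$. With probability $1-O(2^{-n/4})$ over $U_t$, every $n$-qubit Clifford+$T$ circuit $V$ with at most $cnt/\log n$ gates, or with at most $ct$ $T$ gates, satisfies*

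$$\big|d_A^2p_V\mathcal F_V-d_D^{-2}\big|\le\delta,\qquad \big|p_V-d_D^{-2}\big|\le\delta. \tag{4}$$

*Remark T4.* For constant $|D|$, take $\delta\ll d_D^{-2}$. Then Eq. (4) puts $\mathcal F_V$ arbitrarily close to the guessing value $d_A^{-2}$. The decoder $V=U_t$ is thus optimal up to constant factors, in both gate count and $T$-count. For growing $|D|$, Eq. (4) still bounds the product $p_V\mathcal F_V$, but it does not exclude high fidelity on a rare outcome. The Clifford decoders of Ref. [1] concern the disjoint range $t<2|D|$.

## V. Compression and growth

### A. Technical preliminaries

For a Hermitian Pauli operator $P$, let $R(P)=e^{-i\pi P/8}$, so that $T=R(Z_1)$. If $Q$ anticommutes with $P$, then

$$R(P)^\dagger QR(P)=(Q+iPQ)/\sqrt2. \tag{5}$$

Every Clifford+$T$ circuit with $t$ $T$ gates has the normal form [15]

$$R(P_t)\cdots R(P_1)K, \tag{6}$$

with $K$ Clifford. A uniform Clifford maps a nonidentity Pauli string to a uniform nonidentity string, up to sign. It maps a pair of distinct nonidentity strings to a uniform such pair with the same commutation relation.

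We treat states and operators together. In the *state case*, a unitary acts on vectors by $U\cdot\psi=U\psi$. In the *operator case*, the vectors are Hermitian unitaries, the inner product is $\tau(O^\dagger O')$, and the action is $U\cdot O=UOU^\dagger$.

Fix an integer $k\ge1$. For a finitely supported nonnegative measure $\mu$ on unit vectors, define

$$\hat\mu=\sum_v\mu(v)\,(|v\rangle\langle v|)^{\otimes k},\qquad \|\mu\|^2=\operatorname{tr}\hat\mu^2=\sum_{v,v'}\mu(v)\mu(v')|\langle v|v'\rangle|^{2k}. \tag{7}$$

This is the frame potential of $\mu$. A fixed unitary preserves $\|\mu\|$, and an independent random unitary cannot increase it. Restricting $\mu$ to a subset cannot increase it either, since all terms in Eq. (7) are nonnegative. Averaging over a finite group acts on $\hat\mu$ as an orthogonal projector in the Hilbert–Schmidt inner product.

**Lemma 1.** *Given $N$ density matrices, the vectors that have fidelity at least $f$ with one of them have total $\mu$-mass at most $\sqrt N f^{-k}\|\mu\|$.*

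*Proof.* Assign each such vector to one matrix $\rho_i$. This gives disjoint restrictions $\mu_i$ of masses $a_i$. If $a_i>0$, let $\sigma_i$ be the mean of $|v\rangle\langle v|$ under $\mu_i/a_i$. Then $f\le\operatorname{tr}(\rho_i\sigma_i)\le(\operatorname{tr}\sigma_i^2)^{1/2}$.

The quantity $\operatorname{tr}\sigma_i^2$ is the mean of $|\langle v|v'\rangle|^2$ over two independent samples. Jensen's inequality therefore gives $\|\mu_i\|^2\ge a_i^2f^{2k}$. Hence

$$\|\mu\|^2\ge f^{2k}\sum_ia_i^2\ge \frac{f^{2k}}N\Big(\sum_ia_i\Big)^2.\qquad\square$$

### B. The structure of doped circuits: gate compression and an embedded walk

**Theorem 3 (Gate compression).** *Every Clifford+$T$ circuit on $n\ge2$ qubits with $t$ $T$ gates has an exact ancilla-free implementation with $t$ $T$ gates and $O(n(n+t)/\log n)$ gates in total.*

*Proof.* Use the form (6). The Clifford $K$ costs $O(n^2/\log n)$ gates [22]. A rotation supported on $b$ qubits costs one $T$ gate and $O(b)$ Clifford gates. This settles $n<16$.

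Otherwise, divide the rotations into consecutive groups of at most $q=\lfloor(\log n)/4\rfloor$. Within one group, label each qubit by the single-qubit Paulis that the axes place on it. There are at most $4^q\le\sqrt n$ labels.

Suppose three qubits share a nontrivial label. Each axis then restricts to $III$, $XXX$, $YYY$ or $ZZZ$ on them. Since $XXX$ and $ZZZ$ anticommute, a fixed three-qubit Clifford maps them to $XII$ and $ZII$. This removes two qubits from the support of every axis in the group.

After at most $n/2$ such moves, the joint support has at most $2\sqrt n$ qubits. Apply the rotations there, and undo the moves. The group costs $O(n+q\sqrt n)=O(n)$ gates, and there are $\lceil t/q\rceil$ groups. $\square$

We turn to the structure behind the lower bound. On the first qubit, define

$$W=R(X)R(Z).$$

Consider two consecutive $T$ gates in Eq. (1). We have $TK''T=K''R(P)R(Z_1)$, where $P=K''^\dagger Z_1K''$. With probability at least $1/2$, the axis $P$ anticommutes with $Z_1$. In that case $R(P)R(Z_1)$ is a Clifford conjugate of $W$, and the extra Cliffords can be absorbed into the neighboring uniform ones.

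A uniform Clifford is distributed as a product of two independent uniform Cliffords. For $t\ge2$, it follows that $U_t$ is distributed as a product of $s=\lfloor t/2\rfloor$ independent *blocks*

$$K'JK,\qquad \Pr[J=W]\ge1/2. \tag{8}$$

Here $K,K',J$ are independent, and $K,K'$ are uniform Cliffords. If $t$ is odd, an independent factor $TK_0$ is applied first.

Equation (5) gives $W^\dagger YW=(X+Y)/2-Z/\sqrt2$. Set

$$\sigma_0=-X,\qquad\sigma_1=W^\dagger YW,\qquad\omega=e^{2\pi i/3}.$$

The product $\sigma_0\sigma_1$ has determinant $1$ and trace $-1$, so its eigenvalues are $\omega^{\pm1}$. Conjugation by $\sigma_0$ inverts it. There is therefore an orthonormal basis $|e\rangle$, $e=\pm1$, in which

$$\sigma_j|e\rangle=\omega^{je}|-e\rangle,\qquad j=0,1. \tag{9}$$

Use qubits $2,\dots,m+1$ as controls. A *signed character* is a function $\chi(z)=\pm(-1)^{a\cdot z}$ on $\mathbb F_2^m$. For a single-qubit involution $\sigma$, the operators

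$$\Lambda(\sigma,\chi)=\sum_z\sigma^{(1-\chi(z))/2}\otimes|z\rangle\langle z|$$

form a finite group $\Gamma(\sigma)$. The groups $\Gamma(\sigma_0)$ and $\Gamma(Y)$ are generated by Paulis and controlled Paulis, so they consist of Cliffords. Moreover, $\Gamma(\sigma_1)=W^\dagger\Gamma(Y)W$.

Let $G_r$ be a product of $2r+1$ independent uniform elements, taken alternately from $\Gamma(\sigma_0)$ and $\Gamma(\sigma_1)$, starting and ending with $\Gamma(\sigma_0)$.

**Lemma 2.** *The random unitary $G_r$ acts as*

$$G_r|e,z\rangle=\omega^{eF(z)}|\xi(z)e,z\rangle,$$

*where $F$ is a sum of $2r$ independent uniform signed characters and $\xi$ is a signed character independent of $F$.*

*Proof.* For $\chi=\pm1$, we have $(1-\chi)/2\equiv\chi-1\pmod 3$. By Eq. (9),

$$\Lambda(\sigma_j,\chi)|e,z\rangle=\omega^{je(\chi(z)-1)}|\chi(z)e,z\rangle.$$

Let $\chi_1,\dots,\chi_{2r+1}$ be the characters in order of application. Their partial products $\xi_i=\chi_1\cdots\chi_i$ are again independent and uniform. Composing the factors gives $F=\sum_{i=1}^r(\xi_{2i}-\xi_{2i-1})$ and $\xi=\xi_{2r+1}$. $\square$

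The following estimate, proved in Appendix C, is the source of the factor $n$ in our bounds.

**Lemma 3 (Sums of parities modulo three).** *For every $\delta\in(0,1]$ there is $c>0$ with the following property. Let $1/c\le L\le c2^m$, and let $F$ be a sum of $L$ independent uniform signed characters on $\mathbb F_2^m$. For every fixed $g:\mathbb F_2^m\to\mathbb C$ with $\mathbb E_z|g(z)|^2\le2$,*

$$\Pr\Big[\big|\mathbb E_z\,g(z)\,\omega^{F(z)}\big|\ge\delta\Big]\le(L/2^m)^{cL}.$$

### C. The growth argument

The walk $G_r$ is effective only on vectors that are spread over the control register.

**Definition 1.** In the state case, take $m=n-1$. A state is *spread* if

$$2^m\sum_zp(z)^2\le2,$$

where $p$ is the computational-basis distribution of the control qubits. In the operator case, take $m=\lfloor n/3\rfloor$. A Hermitian unitary $O$ is *spread* if

$$\mathcal E(O):=\sum_{P,Q}\tau(OPOQ)^2\le2^{-m},$$

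where $P,Q$ run over the nonidentity Pauli strings on the first $m+1$ qubits.

Both conditions are invariant under $\Gamma(\sigma_0)$. For states, this group preserves $p$. For operators, conjugation by a unitary on the first $m+1$ qubits is an orthogonal change of basis among the traceless Hermitian operators on those qubits.

**Lemma 4.** *For every $\delta\in(0,1]$ there is $c_0>0$ such that, in either case, every spread $v$ and every $1/c_0\le r\le c_02^m$ satisfy*

$$\Pr\big[|\langle v|G_r\cdot v\rangle|\ge\delta\big]\le(r/2^m)^{c_0r}.$$

*Proof.* Condition on $\xi$ in Lemma 2. For a state,

$$\langle\psi|G_r|\psi\rangle=\sum_{e=\pm1}\mathbb E_z\,g_e(z)\omega^{eF(z)},\qquad g_e(z)=2^m\,\overline{\psi(\xi(z)e,z)}\,\psi(e,z).$$

Since $|g_e(z)|\le2^mp(z)$, we have $\mathbb E_z|g_e|^2\le2$. Also $-F$ has the same law as $F$. Apply Lemma 3 to both terms, with $L=2r$ and threshold $\delta/2$, and decrease the constant.

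For an operator, expand $G_r=\sum_Pg_PP$ on the first $m+1$ qubits, with $\sum_P|g_P|^2=1$. In $\tau(OG_rOG_r^\dagger)$, the terms with exactly one identity string vanish because $O^2=\mathbb 1$. The Cauchy–Schwarz inequality gives

$$|\tau(OG_rOG_r^\dagger)|\le|\tau(G_r)|^2+2^{-m/2}.$$

The hypothesis on $r$ implies $2^{-m/2}\le c_0$, which we take below $\delta/2$. Finally,

$$\tau(G_r)=\operatorname{Re}\,\mathbb E_z\,\mathbf 1[\xi(z)=1]\,\omega^{F(z)},$$

so Lemma 3 applies again. $\square$

Now apply the blocks (8) to an initial vector. Call a block *active* if $J=W$ and the vector entering $J$ is spread.

**Proposition 1 (Growth).** *For every $f\in(0,1]$ there is $c>0$ such that, in either case, the following holds for $1/c\le t\le c2^m$. Fix an initial vector and a list of $N\le(2^m/t)^{ct}$ density matrices on the space of vectors. The probability that at least $\lfloor t/16\rfloor$ blocks are active, and that the final vector has fidelity at least $f$ with a member of the list, is at most $2^{-t}$.*

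*Proof.* We may assume $f\le1/2$. Take $c_0$ from Lemma 4 with $\delta=f^8$, and put

$$r=\lfloor t/16\rfloor,\qquad\beta=(r/2^m)^{c_0r},\qquad\lambda=(2\beta)^{1/(4r)}.$$

For small $c$, Lemma 4 applies, $r\ge\max(2,t/32)$, and $\lambda<1$. Let $k$ be the least positive integer with $\delta^{2k}\le\beta$. Then

$$f^{-k}\le\beta^{-1/16}/f,\qquad \mathbb E\,|\langle v|G_r\cdot v\rangle|^{2k}\le2\beta\quad\text{for spread }v. \tag{10}$$

*One active block.* Let $\Pi_j$ be the projector that averages over $\Gamma(\sigma_j)$. The map $\mathcal M=\Pi_0\Pi_1\Pi_0$ is positive semidefinite, and $\mathcal M^r$ is the average over $G_r$. For spread $v$, Eq. (10) therefore says

$$\big\|\mathcal M^{r/2}\big[(|v\rangle\langle v|)^{\otimes k}\big]\big\|_2^2\le2\beta.$$

Let $\nu$ be a $\Gamma(\sigma_0)$-invariant measure of mass at most one, supported on spread vectors. The triangle inequality gives $\langle\hat\nu,\mathcal M^r\hat\nu\rangle\le2\beta$. Since $\Pi_0\hat\nu=\hat\nu$, Jensen's inequality in the spectral decomposition of $\mathcal M$ gives

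$$\|\Pi_1\hat\nu\|_2^{2r}=\langle\hat\nu,\mathcal M\hat\nu\rangle^r\le\|\nu\|^{2r-2}\langle\hat\nu,\mathcal M^r\hat\nu\rangle\le\lambda^{4r}\|\nu\|^{2r-2}.$$

Let $\nu'$ be obtained from $\nu$ by applying $W$ and then a uniform Clifford. Averaging over the Clifford group contracts at least as much as averaging over its subgroup $\Gamma(Y)=W\Gamma(\sigma_1)W^\dagger$. Hence

$$\|\nu'\|\le\|\Pi_1\hat\nu\|_2\le\lambda^2\|\nu\|^{1-1/r}. \tag{11}$$

In particular, $\|\nu\|\le\lambda^j$ with $0\le j<r$ implies $\|\nu'\|\le\lambda^{j+1}$.

*Iteration.* For a pattern $a\in\{0,1\}^s$ of active blocks, let $\mu_a$ be the unnormalized law of the final vector on the event that this pattern occurs. We build $\mu_a$ block by block, starting from a measure of norm at most one.

In each block, the fresh Clifford $K$ makes the current measure Clifford invariant without increasing its norm. If the block is active, we restrict to spread vectors, which preserves $\Gamma(\sigma_0)$-invariance. We then apply Eq. (11) and multiply by $\Pr[J=W]\le1$. If the block is inactive, the new measure is a convex combination of unitary images of restrictions of the current one, so its norm does not increase.

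Thus $\|\mu_a\|\le\lambda^r$ whenever $a$ has at least $r$ active blocks. The sum $\mu$ of these measures obeys

$$\|\mu\|\le2^{s}\lambda^r\le2^{t/2}(2\beta)^{1/4}.$$

*Counting.* We have $\beta\le(t/2^m)^{c_0t/32}$. For $c\le c_0/128$, this gives $N\le\beta^{-1/4}$. By Lemma 1 and Eq. (10), the probability in question is at most

$$\sqrt Nf^{-k}\|\mu\|\le\frac2f\,2^{t/2}\beta^{1/16}\le\frac2f\,2^{t/2}\,c^{\,c_0t/512}.$$

This is at most $2^{-t}$ when $c$ is small enough. $\square$

## VI. Conclusions

For random doped Clifford circuits with $t\le2^{(1-\gamma)n}$, the compression begun in Ref. [1] stops at $\Theta(n(n+t)/\log n)$ Clifford+$T$ gates. Constant-fidelity approximation and polynomially many ancillas gain only a constant factor. For $Cn\le t\le2^{n/4}$, asking only for an ancilla-free decoder on a fixed number of output qubits gains no more.

Several questions remain. Our constants are small and depend on the fidelity, so we do not know whether the approximate $T$-count is $(1-o(1))t$. Some restriction on ancillas is needed for a linear $T$-count, since exponentially many ancillas reduce the $T$-count of every state to $2^{n/2}\,\mathrm{poly}(n)$ [16]. The precise tradeoff is open. Finally, our phases depend on only $O(2^n)$ parameters, so following unitary complexity up to its saturation near $4^n$ would require a further idea.

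## Appendix A: Notations

- $U_t$, $\psi_t$: the random $t$-doped circuit and its output state.
- $\tau$: the normalized trace on $n$ qubits.
- $s=\lfloor t/2\rfloor$: the number of blocks in Eq. (8).
- $m$: the number of control qubits in Definition 1.
- $\|\mu\|^2$: the frame potential in Eq. (7).
- $|u|$: the Hamming weight of a vector $u$ over $\mathbb F_3$.

## Appendix B: Proof of Theorems 1 and 2

We first state three lemmas and prove them. The theorems and their corollaries follow.

**Lemma 5.** *For $k=3n+1$, the uniform measure $\mu$ on stabilizer states satisfies $\|\mu\|^2\le2^{-n^2/2}$.*

**Lemma 6.** *For any state $\psi$ and a uniform Clifford $K$, the state $K\psi$ is spread with probability at least $1/2$.*

**Lemma 7.** *Let $n\ge3$, let $P$ be a nonidentity Pauli string, and let $O=U_jPU_j^\dagger$ for a random $j$-doped circuit with $j\ge5n$. For an independent uniform Clifford $K$, the operator $KOK^\dagger$ fails to be spread with probability at most $100\cdot2^{-n/3}$.*

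**Proof of Lemma 5.** There are $2^n\prod_{i=1}^n(2^i+1)\ge2^{1+n^2/2}$ stabilizer states [22]. By Clifford invariance, we may fix one state in Eq. (7) to be $|0\rangle^{\otimes n}$.

A stabilizer state that overlaps it is supported on a linear subspace of some dimension $j$. Its amplitudes there are $2^{-j/2}i^{l(x)}(-1)^{q(x)}$, with $l$ linear and $q$ quadratic [23]. Its squared overlap is $2^{-j}$, and there are at most $2^{nj}2^j2^{j(j+1)/2}\le2^{3nj}$ such states. The total contribution is at most $\sum_j2^{3nj-kj}\le2$. Dividing by the number of states proves the claim. $\square$

**Proof of Lemma 6.** By Parseval's identity,

$$2^m\sum_zp(z)^2=1+\sum_{a\ne0}\langle Z^a\rangle^2,$$

where $Z^a$ runs over $Z$-strings on the controls. Each term in the sum has mean $1/(2^n+1)$. Since $m=n-1$, the sum has mean below $1/2$. Markov's inequality completes the proof. $\square$

**Proof of Lemma 7.** Expand $O=\sum_Qo_QQ$ and let $\Phi(O)=\sum_Qo_Q^4$. The coefficients are real, their squares sum to one, and the identity coefficient vanishes. We first rederive the familiar $3/4$ decay [12].

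A $T$ gate between uniform Cliffords acts as a rotation about a uniform nonidentity axis $Q'$, followed by a Clifford. The Clifford preserves $\Phi$. By Eq. (5), the rotation mixes each pair of strings $\{Q,QQ'\}$ that anticommute with $Q'$. A pair with coefficients $a,b$ then contributes $(a^4+b^4)/2+3a^2b^2$ to $\Phi$.

Each nonidentity $Q$ anticommutes with $Q'$ with probability at least $1/2$. Also $\mathbb E_{Q'}\sum_Qo_Q^2o_{QQ'}^2\le1/(4^n-1)$. Therefore

$$\mathbb E\,\Phi_{j+1}\le\frac34\,\mathbb E\,\Phi_j+\frac{3}{2(4^n-1)}.$$

For $j\ge5n$, this gives $\mathbb E\,\Phi_j\le(3/4)^j+6/(4^n-1)\le9\cdot4^{-n}$.

Next, average the terms of $\mathcal E(KOK^\dagger)$ over $K$. An off-diagonal term becomes $\tau(OP'OQ')^2$, where, given $P'$, the string $Q'$ is uniform among at least $4^n/2-2\ge4^{n-1}$ strings. Since $\sum_{Q'}\tau(OP'OQ')^2=1$, its mean is at most $4^{1-n}$.

A diagonal term becomes the square of $\tau(OP'OP')=\sum_Q\pm o_Q^2$, where the sign records whether $Q$ commutes with $P'$. By orthogonality, this square has mean $\Phi(O)$ over all $P'$. Omitting the identity, where it equals its maximum $1$, cannot raise the mean. Hence

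$$\mathbb E\,\mathcal E(KOK^\dagger)\le16^{m+1}4^{1-n}+9\cdot4^{m+1-n}\le100\cdot2^{4m-2n}.$$

Markov's inequality bounds the failure probability by $100\cdot2^{5m-2n}\le100\cdot2^{-n/3}$. $\square$

**Proof of Theorem 1.** Suppose first that $t<n$, so that $\mathcal S(n,t)\le2n^2$. The state $\psi_t$ is the image of a uniform stabilizer state under an independent unitary. By Lemmas 1 and 5, a list of size at most $2^{n^2/4}$ succeeds with probability at most $f^{-3n-1}2^{-n^2/8}$. This proves the claim for large $n$.

Now let $t\ge n$. Take the constant $c_1$ of Proposition 1, decreased so that $c_1\le1/4$, and put $t'=\min(t,\lfloor c_12^{n-1}\rfloor)$. For large $n$, we have $t'\ge n$. The circuit $U_t$ is distributed as a product $U_{t'}U_{t-t'}$ of independent random circuits. Condition on the factor applied first, and use its output as the initial state.

By Lemma 6, each of the $s=\lfloor t'/2\rfloor$ remaining blocks is active with probability at least $1/4$, whatever the past. The number of active blocks thus dominates a binomial variable with parameters $s$ and $1/4$. By Hoeffding's inequality, it is at least $s/8\ge\lfloor t'/16\rfloor$, except with probability $e^{-s/32}$.

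Proposition 1 now bounds the success probability by $e^{-s/32}+2^{-t'}=2^{-\Omega(n)}$ for every list with

$$\log N\le c_1t'\log(2^{n-1}/t').$$

The right side is $\Omega(\mathcal S(n,t))$. Indeed, if $t'=t$, it is at least $\tfrac12c_1t\log(2^n/t)$, and $t\log(2^n/t)\ge n(n-\log n)$ in this range. If $t'<t$, it is $\Omega(2^n)$, while $\mathcal S(n,t)=O(2^n)$. $\square$

**Proof of Corollary 1.** The upper bounds follow from Theorem 3. In the stated range, $\mathcal S(n,t)=\Omega(n(n+t))$. We apply Theorem 1 to the list of outputs of all inexpensive circuits.

(a) There are at most $(4w^2)^g$ Clifford+$T$ circuits with at most $g$ gates on $w$ qubits. For $w\le n^\kappa$, this is $2^{O(g\log n)}$.

(b) A Clifford on $w$ qubits is determined by $2w$ signed Pauli strings. By Eq. (6), at most $2^{(2w+1)(u+2w)}$ unitaries have $T$-count at most $u$. For $w\le\kappa n$, the exponent is $O(n(u+n))$. It is below $c\mathcal S(n,t)$ when $u/t$ and $n/t$ are below a sufficiently small constant.

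(c) A circuit with $g$ two-qubit gates touches at most $2g$ ancillas. Round each gate to an operator-norm net of accuracy $f/(4g)$. This changes the fidelity by at most $f/2$ and leaves $2^{O(g\log(n+g))}$ circuits. Apply Theorem 1 with fidelity $f/2$. $\square$

**Proof of Theorem 2.** Since $T^\dagger=XTX$ up to a phase, $U_t^\dagger$ has the same law as $U_t$. We may therefore study $U_tPU_t^\dagger$. There are $s\ge25n$ blocks.

By Hoeffding's inequality, at least $3s/8$ blocks have $J=W$, except with probability $e^{-s/32}$. Disregard the first $3n\le s/8$ blocks. Lemma 7 applies to each later block. By Markov's inequality, at most $s/8$ of the later blocks have a non-spread vector entering $J$, except with probability $800\cdot2^{-n/3}$. Outside these two events, at least $s/8\ge\lfloor t/16\rfloor$ blocks are active.

Regard each listed unitary as a unit vector, and apply Proposition 1 with $f=\delta^2$. Since $2^m/t\ge2^{n/12-1}$, the proposition allows lists of size $2^{\Omega(nt)}$. The total probability is at most

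$$2^{-t}+e^{-s/32}+800\cdot2^{-n/3},$$

which is below $2^{-n/4}$ for large $n$. $\square$

**Proof of Corollary 2.** List all operators $QV^\dagger PVQ$, where $P,Q$ are Pauli strings and $V$ obeys either cost bound. By the counts above and $n\le ct$, the list has size $2^{O(cnt)}$. For small $c$, Theorem 2 applies with threshold $\delta/2$.

Call a nonidentity $P_D$ exceptional if $P_D(U_t)$ has overlap at least $\delta/2$ with a listed operator. Each $P_D$ is exceptional with probability at most $2^{-n/4}$. The exceptional strings therefore form a fraction at most $\delta/2$, except with probability $(2/\delta)2^{-n/4}$.

In both averages in Eq. (3), the identity on $D$ contributes $d_D^{-2}$. The exceptional strings contribute at most $\delta/2$ in absolute value, and so do the remaining strings. This proves Eq. (4). $\square$

## Appendix C: Sums of parities modulo three

We prove Lemma 3. Put $\Delta=m-\log L$ and $\eta=\delta^2/24$. By choosing $c$ small, we may assume that $L$ and $\Delta$ exceed any given constant depending on $\delta$. The goal is the bound $2^{-cL\Delta}$.

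**Step 1: bounded weights.** Setting $g$ to zero where $|g|>4/\delta$ changes the average by at most $\delta/2$. Multiply the truncated function by $\delta/4$ and by one of the phases $\pm1,\pm i$. At the cost of a factor four in probability, it then suffices to bound

$$\Pr\big[\operatorname{Re}\,\mathbb E_z\,h(z)\omega^{F(z)}\ge2\eta\big] \tag{C1}$$

for a fixed function $h$ with $|h|\le1$.

**Step 2: splitting the variables.** Write $z=(x,y)$, where $x$ has $m_1=\lfloor\Delta/2\rfloor$ bits. Then

$$F(x,y)=\sum_{i=1}^L\epsilon_i(x)(-1)^{b_i\cdot y},$$

with independent uniform signed characters $\epsilon_i$ and independent uniform vectors $b_i$.

Given the earlier vectors, $b_i$ repeats one of them with probability at most $L/2^{m-m_1}\le2^{-\Delta/2}$. Hence there are at least $\ell=\lceil L/2\rceil$ distinct vectors, except with probability

$$2^{L-L\Delta/4}. \tag{C2}$$

Condition on such a choice of the $b_i$, and select a set $I$ of $\ell$ indices with distinct vectors. Condition also on the terms outside $I$, and absorb their phases into $h$. From now on, $F$ is the sum over $I$. Define

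$$\varphi(x)=\operatorname{Re}\,\mathbb E_y\,h(x,y)\,\omega^{F(x,y)}\in[-1,1].$$

**Step 3: a rank estimate.** For nonempty $S\subseteq I$, let $v_S(y)=((-1)^{b_i\cdot y})_{i\in S}\in\mathbb F_3^S$. Every subspace $E\subseteq\mathbb F_3^S$ satisfies

$$\Pr_y[v_S(y)\in E]\le\frac{\dim E}{|S|}. \tag{C3}$$

To see this, note that distinct characters are linearly independent over $\mathbb F_3$, because their Gram matrix is a power of two times the identity. So there are points $y'_1,\dots,y'_{|S|}$ for which the vectors $v_S(y'_j)$ form a basis.

Translating all these points by $y$ multiplies the vectors by one invertible diagonal matrix. The vectors $v_S(y+y'_j)$ are therefore a basis for every $y$, and at most $\dim E$ of them lie in $E$. Averaging over $y$ proves Eq. (C3).

**Step 4: one slice.** Fix $x$. The signs $\epsilon_i(x)$ are independent and uniform. Let $p=\lfloor\eta\ell/8\rfloor$, choose independent uniform points $y_1,\dots,y_p$, and let $M$ be the $\ell\times p$ matrix over $\mathbb F_3$ with columns $v_I(y_j)$. We expand

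$$(1+\varphi(x))^p=\mathbb E_{y_1,\dots,y_p}\prod_{j=1}^p\Big(1+\tfrac12h(x,y_j)\omega^{F(x,y_j)}+\tfrac12\overline{h(x,y_j)}\,\omega^{-F(x,y_j)}\Big).$$

The terms are indexed by $u\in\mathbb F_3^p$. The term $u$ has a coefficient of modulus at most $2^{-|u|}$ and the random phase $\omega^{\sum_i\epsilon_i(x)(Mu)_i}$. Since $|\cos(2\pi/3)|=1/2$, the mean of this phase has modulus $2^{-|Mu|}$.

The number $2^{-|Mu|}$ is also the probability that $Mu$ vanishes on a uniformly random subset $S\subseteq I$. Writing $M_S$ for the rows in $S$, we obtain

$$\mathbb E(1+\varphi(x))^p\le\mathbb E_{S,y_1,\dots,y_p}\sum_{u\in\ker M_S}2^{-|u|}\le\mathbb E_{S,y_1,\dots,y_p}\,2^{\dim\ker M_S}.$$

For the last inequality, a $d$-dimensional subspace of $\mathbb F_3^p$ projects bijectively onto some $d$ coordinates, and $\sum_{u\in\mathbb F_3^d}2^{-|u|}=2^d$.

The dimension of the kernel counts the columns that lie in the span of the preceding ones. If $|S|\ge\ell/4$, Eq. (C3) bounds the conditional probability of this event, for each column, by $p/|S|\le\eta/2$. The event $|S|<\ell/4$ has probability at most $e^{-\ell/8}$. Thus

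$$\mathbb E(1+\varphi(x))^p\le(1+\eta/2)^p+2^pe^{-\ell/8}\le2(1+\eta/2)^p.$$

Since $1+\varphi(x)\ge0$, Markov's inequality gives

$$\Pr[\varphi(x)\ge\eta]\le2\left(\frac{1+\eta/2}{1+\eta}\right)^p\le2e^{-\eta p/4}=:q. \tag{C4}$$

**Step 5: many independent slices.** The event in Eq. (C1) forces the set $X=\{x:\varphi(x)\ge\eta\}$ to have density at least $\eta$. Let $w=\lfloor m_1/2\rfloor$. For large $\Delta$, we have $w\ge\Delta/5$ and $2^{w-m_1}\le\eta/2$.

Suppose $X$ has density at least $\eta$, and draw $x_1,\dots,x_w$ uniformly. Each point lies in $X$, and outside the span of the preceding points, with conditional probability at least $\eta/2$. So the points are linearly independent and all in $X$ with probability at least $(\eta/2)^w$.

On the other hand, for fixed linearly independent points, all the signs $\epsilon_i(x_j)$ are independent. By Eq. (C4), these points all lie in $X$ with probability at most $q^w$. Comparing the two estimates gives

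$$\Pr[X\text{ has density at least }\eta]\le(2q/\eta)^w.$$

For large $L$, we have $2q/\eta\le2^{-c'L}$, where $c'>0$ depends only on $\delta$. Including Eq. (C2) and the factor four from Step 1, the probability in Lemma 3 is at most

$$4\left(2^{L-L\Delta/4}+2^{-c'L\Delta/5}\right)\le2^{-cL\Delta}$$

for sufficiently small $c$. $\square$
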